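# On Estimate Labels for Transductive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard approach to transductive regression assigns estimate labels to the test points and then fits a global hypothesis to them. This paper asks how closely such a procedure can reproduce the hypothesis it would have returned with the *true* test labels. With $m$ training points, $u$ test points, dimension $N$, and labels bounded by $B$, we show that the minimax error is $(1+o(1))B^2N(1/m+1/u)$ when $N=o(\min(m,u))$. A closed-form rule attains this value with no assumption on the points and no bound on the loss. A second rule, based on a semidefinite program, satisfies an explicit high-probability bound with no extra logarithmic factor. Both rules can be kernelized, with the effective dimension replacing $N$, and their guarantees hold for all convex regularizers at once. In contrast, local averaging can require a number of labeled points exponential in $N$.

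## 1 Introduction

In transductive regression, the learner sees the test points before predicting their labels. The algorithm of Cortes and Mohri [2006] uses them in two stages. It first gives each test point an *estimate label* computed from its labeled neighbors, and then solves a ridge regression problem on both the training labels and these estimates.

Without smoothness assumptions, individual test labels cannot be estimated. But the second stage depends only on their correlations with the features. This suggests a different goal for the first stage: *can the estimate labels be chosen so that the second stage behaves as if it had been given the true ones?* We show that they can, for any configuration of points, and determine the best possible accuracy.

The closest result we know is that of Chen et al. [2020, Theorem 2], who estimate the least-squares coefficients of a target set under general sampling schemes. For a uniform split and known test points in $[-1,1]^N$, their squared coefficient error is of order $N(1/m+1/u)/(\delta\sigma^2)$, where $\delta$ is the failure probability and $\sigma$ the smallest eigenvalue of the test second-moment matrix. Cortes et al. [2008] analyze the stability of the two-stage algorithm. Tolstikhin et al. [2014] and Yang [2026] give fast rates relative to the best hypothesis on the test set, but require a uniform bound on the loss.

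For unbounded linear classes, Forster and Warmuth [2002] obtain an expected excess risk of $2B^2N/m$. Mourtada et al. [2022] obtain a high-probability bound on the population excess risk, with an extra logarithmic factor, and Qian et al. [2024] treat the transductive online setting. None of these methods returns a linear function. Indeed, no inductive algorithm that does so has a nontrivial guarantee [Shamir, 2015].

Our bounds involve neither the conditioning of the data nor the range of the hypotheses. They show that a transductive learner can return a *linear* function competing with the best one on the test set in hindsight, at the optimal rate and with the optimal constant. Our rules are weighted forms of the projection estimator of Tsybakov [2003], which assumes a known covariance. The first uses a leverage correction related to that of Forster and Warmuth [2002], applied here to each training point relative to the test set. The second borrows spectral trimming from robust estimation [Charikar et al., 2017, Diakonikolas et al., 2020]. Judging imputed labels by their correlations with a class of functions is an idea found in semi-supervised inference [Chakrabortty and Cai, 2018] and multicalibration [Hébert-Johnson et al., 2018].

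Section 2 defines the error of a vector of estimate labels. Section 3 gives our two main bounds, Section 4 the corresponding algorithms, and Section 5 the lower bounds. Two supporting lemmas are proved in the appendices.

## 2 Definition of the Problem

Fix a full sample of $n=m+u$ pairs $(x_i,y_i)\in\mathbb R^N\times[-B,B]$, with $m,u\ge2$. We identify points with their feature vectors, so that for a kernel $N$ is the rank of the Gram matrix. The training set $S$ is a uniformly random subset of $[n]$ of size $m$, and the test set $T$ is its complement. The learner receives all the points and the labels on $S$. The test error of $w\in\mathbb R^N$ is $R(w)=\frac1u\sum_{j\in T}(w\cdot x_j-y_j)^2$.

Fix $\lambda>0$ independently of the split. Given labels $z\in\mathbb R^T$, the second stage returns the minimizer $w_z$ of

$$G_z(w)=\Omega(w)+\lambda\|w\|^2+\frac1u\sum_{j\in T}(w\cdot x_j-z_j)^2, \tag{1}$$

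where $\Omega$ is any closed proper convex function, possibly data-dependent. Up to scaling, the objective of Cortes and Mohri [2006] is the case where $\Omega$ is a multiple of the training error. Write $\|v\|_M^2=v^\top Mv$ and define

$$A=\lambda I+\frac1u\sum_{j\in T}x_jx_j^\top,\quad \Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top,\quad d=\operatorname{tr}\,\Sigma(\Sigma+\lambda I)^{-1},\quad \frac1s=\frac1m+\frac1u. \tag{2}$$

The effective dimension $d$ is at most $N$. The *error* of the estimate labels $\bar y\in\mathbb R^T$ is

$$\mathcal E(\bar y)=\Big\|\frac1u\sum_{j\in T}(\bar y_j-y_j)x_j\Big\|^2_{A^{-1}}. \tag{3}$$

This one quantity controls every second stage. Below, $y$ stands for the true test labels.

**Proposition 1** *For every $\Omega$, $\ \|w_{\bar y}-w_y\|_A^2\le G_y(w_{\bar y})-G_y(w_y)\le\mathcal E(\bar y)$, with equalities when $\Omega=0$.*

*Proof.* Since $G_z(w)-\|w\|_A^2$ is convex, $G_z(w)\ge G_z(w_z)+\|w-w_z\|_A^2$. Taking $z=y$ gives the first inequality. Let $v=w_{\bar y}-w_y$ and let $\Delta$ be the vector in Equation 3. The function $G_y(w)-G_{\bar y}(w)-2w\cdot\Delta$ is constant, so taking $z=\bar y$ gives
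$$G_y(w_{\bar y})-G_y(w_y)\le2v\cdot\Delta-\|v\|_A^2\le\|\Delta\|_{A^{-1}}^2.$$
If $\Omega=0$, then $v=A^{-1}\Delta$. $\square$

As $\lambda\to0$, $\mathcal E$ tends to $\mathcal E_0(\bar y)=\frac1u\|P(\bar y-y)\|^2$, where $P$ is the orthogonal projection of $\mathbb R^T$ onto the vectors of values of linear functions. If $\bar w$ is a least-squares fit to $\bar y$, then

$$\mathcal E_0(\bar y)=R(\bar w)-\min_wR(w). \tag{4}$$

## 3 Error Bounds for Estimate Labels

This section bounds the error of two rules of the same form. Each selects weights $c_i\in[0,1]$, $i\in S$, from the positions of the points alone. Let

$$\hat b=\frac1m\sum_{i\in S}c_iy_ix_i,\qquad b=\frac1u\sum_{j\in T}y_jx_j, \tag{5}$$

and let $\Pi$ be the orthogonal projection onto the span of the test points. The estimate labels are the minimum-norm solution of $\frac1u\sum_{j\in T}\bar y_jx_j=\Pi\hat b$. Since $\Pi$ commutes with $A$ and fixes $b$,

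$$\mathcal E(\bar y)\le\|\hat b-b\|^2_{A^{-1}}. \tag{6}$$

Some weighting is needed: with $c_i\equiv1$, one very large training point can make the error arbitrarily large. For $i,j\in S$, let $\gamma_{ij}=\frac1ux_i^\top A^{-1}x_j$. By homogeneity, we take $B=1$ in all proofs.

**Theorem 1** *Let $c_i=1/(1+\gamma_{ii})$. Then, for any full sample,*

$$\mathbb E\,\mathcal E(\bar y)\le B^2d\left[\frac u{u-1}\Big(\frac1m+\frac1u\Big)+\frac2u\min\Big(1,\sqrt{N/u}\Big)\right]. \tag{7}$$

*Proof.* For $U\subseteq[n]$, let $A_U=u\lambda I+\sum_{i\in U}x_ix_i^\top$ and $H^U=(x_i^\top A_U^{-1}x_j)_{i,j\in U}$. Then $A_T=uA$, $\,0\preceq H^U\prec I$, and $H^U_{ii}$ does not increase when $U$ grows.

Number the examples in a uniformly random order, with $T=[u]$, and let $a_k=\mathbb E[y_1y_2H^{[k]}_{12}]$. The map $M\mapsto\operatorname{tr}M(M+\lambda I)^{-1}$ is concave, so $\mathbb E\operatorname{tr}H^{[u]}\le d$. Thus, for $k\ge u$,

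$$\mathbb E\,H^{[k]}_{11}\le\frac du\qquad\text{and}\qquad-a_k\le\frac d{u(k-1)}, \tag{8}$$

where the second inequality follows from the first and $\sum_{i,j\le k}y_iy_jH^{[k]}_{ij}\ge0$.

We expand $u\|\hat b-b\|^2_{A^{-1}}=\|u\hat b-ub\|^2_{A_T^{-1}}$. By the Sherman–Morrison formula, $c_iA_T^{-1}x_i=A_{T\cup\{i\}}^{-1}x_i$ for $i\in S$. Exchangeability then gives

$$\mathbb E\|ub\|_{A_T^{-1}}^2\le u(u-1)a_u+d,\qquad\mathbb E\big[(u\hat b)^\top A_T^{-1}(ub)\big]=u^2a_{u+1}. \tag{9}$$

For the remaining term, let $\rho_{ij}=\sqrt{c_ic_j}\,\gamma_{ij}$. This matrix is positive semidefinite, with diagonal $\rho_{ii}=1-c_i=H_{ii}^{T\cup\{i\}}<1$. By the Schur product theorem, the matrix with entries $\rho_{ij}^3+\rho_{ij}^5+\cdots$ is also positive semidefinite. Hence

$$\|u\hat b\|_{A_T^{-1}}^2=\frac{u^2}{m^2}\sum_{i,j\in S}y_iy_j\sqrt{c_ic_j}\,\rho_{ij}\le\frac{u^2}{m^2}\sum_{i,j\in S}y_iy_j\frac{\sqrt{c_ic_j}\,\rho_{ij}}{1-\rho_{ij}^2}. \tag{10}$$

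For $i=j$, the last fraction equals $\rho_{ii}/(1+\rho_{ii})\le H_{ii}^{T\cup\{i\}}$. For $i\ne j$, it equals $H_{ij}^{T\cup\{i,j\}}$, because the block of that matrix on $J=\{i,j\}$ is $I-(I+\gamma_{JJ})^{-1}$. The expectation of (10) is therefore at most $u^2(1-\frac1m)a_{u+2}+\frac{ud}m$. Combining this with (9) and dividing by $u$ yields

$$\mathbb E\|\hat b-b\|^2_{A^{-1}}\le\frac ds-a_u-\frac uma_{u+2}+u(a_u-2a_{u+1}+a_{u+2}). \tag{11}$$

By (8), $-a_u-\frac uma_{u+2}\le\frac d{(u-1)s}$. Lemma 1 (Appendix A) bounds the last term by $\frac{2d}u\min(1,\sqrt{N/u})$. $\square$

For a high-probability bound, we also limit the total weight of the training points in each direction. Let $\ell_i=x_i^\top A^{-1}x_i/s$ and consider the semidefinite program

$$V=\min_{c\in[0,1]^S}\ \frac1m\sum_{i\in S}(1-c_i+c_i\ell_i)\quad\text{subject to}\quad\frac1m\sum_{i\in S}c_ix_ix_i^\top\preceq8A. \tag{12}$$

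The program does not involve the labels, their range, or the confidence level.

**Theorem 2** *Let $c$ be a solution of (12). Then, for any full sample and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\bar y)\le288\,B^2\Big(5d+\log\frac2\delta\Big)\Big(\frac1m+\frac1u\Big). \tag{13}$$

*Proof.* Let $\psi_1,\dots,\psi_n:\mathbb C\to\mathbb R$ be measurable functions, fixed before the split, with $|\psi_i(z)|\le\frac14\min(1,|z|)$. For $w\in\mathbb C^N$, write $f_i=x_i^\top w$ and

$$F(w)=s\Big[\frac1m\sum_{i\in S}\psi_i(f_i)-\frac1u\sum_{j\in T}\psi_j(f_j)+\frac1{2u}\sum_{j\in T}|f_j|^2\Big]. \tag{14}$$

Let $\nu$ be the complex Gaussian law with density $\pi^{-N}\det(sA)e^{-s\,w^*Aw}$. By Lemma 2 (Appendix B), $\mathbb E\int e^Fd\nu\le e^{5d}$. Let $\kappa=5d+\log(2/\delta)$. By Markov's inequality, $\int e^Fd\nu\le e^\kappa$ with probability at least $1-\delta/2$. On that event, the change of variable $w=v+g$ and Jensen's inequality give

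$$\forall v\in\mathbb C^N,\qquad\mathbb E_{g\sim\nu}F(v+g)\le s\,v^*Av+\kappa. \tag{15}$$

We use (15) for two choices of the functions $\psi_i$. Both instances hold together with probability at least $1-\delta$.

*The value of the program.* Take $\psi_i(z)=\frac14(1-e^{-|z|^2})$. The terms of (14) indexed by $T$ then have a non-negative sum. Average (15) over a centered circular complex Gaussian $v$ with real covariance $M\succeq0$. Now $x_i^\top(v+g)$ is circular Gaussian with variance $\beta=\ell_i+x_i^\top Mx_i$, so the mean of $\psi_i$ is $\frac{\beta}{4(1+\beta)}\ge\frac18\min(1,\beta)$. Thus, for all $M\succeq0$,

$$\frac1m\sum_{i\in S}\min(1,\ell_i+x_i^\top Mx_i)-8\operatorname{tr}(AM)\le\frac{8\kappa}s. \tag{16}$$

The left-hand side is the Lagrange dual function of (12). Small positive weights are strictly feasible, so strong duality holds and $V\le8\kappa/s$.

*The error.* Take $\psi_i(z)=\frac14y_i\theta(\operatorname{Re}z)$, where $\theta$ clips its argument to $[-1,1]$. Note that $|\theta(r)-r|\le r^2/4$. With $r_i=\operatorname{Re}f_i$, we have for $i\in S$ and $j\in T$

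$$y_i\theta(r_i)\ge c_i\Big(y_ir_i-\frac{r_i^2}4\Big)-(1-c_i),\qquad-y_j\theta(r_j)+2|f_j|^2\ge-y_jr_j. \tag{17}$$

For $w=v+g$ with $v$ real, $r_i$ has mean $v\cdot x_i$ and variance $\ell_i/2$. Inequalities 17 and the constraint in (12) imply

$$\frac4s\,\mathbb E_gF(v+g)\ge v\cdot(\hat b-b)-2\|v\|_A^2-V.$$

In view of (15), $v\cdot(\hat b-b)-6\|v\|_A^2\le12\kappa/s$. The choice $v=A^{-1}(\hat b-b)/12$ gives $\|\hat b-b\|^2_{A^{-1}}\le288\kappa/s$. $\square$

We have not optimized the constants in (13). The two theorems translate into bounds on the test error.

**Corollary 1** *Let $\bar y$ be as in Theorem 2. With probability at least $1-\delta$, for every nonempty closed convex set $\mathcal W$, the second stage with $\Omega$ equal to $0$ on $\mathcal W$ and $+\infty$ elsewhere satisfies*

$$R(w_{\bar y})\le\min_{w\in\mathcal W}\big[R(w)+\lambda\|w\|^2\big]+\frac{288B^2(5d+\log(2/\delta))}s. \tag{18}$$

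*Furthermore, for each of (7) and (13), there are label-independent weights for which that bound holds for the excess error (4), with $N$ in place of $d$.*

*Proof.* The first statement follows from Proposition 1. For the second, let $\lambda\to0$ along a sequence such that the weights converge for each of the finitely many splits. The estimate labels depend on $\lambda$ only through the weights, so they converge too. Since $d\le N$, both bounds pass to the limit. $\square$

For a ball of radius $\Lambda$, optimizing $\lambda$ in (18) gives an excess error of order

$$\min_{k\ge0}\Bigg[\frac{B^2k}s+B\Lambda\sqrt{\frac1s\sum_{l>k}\sigma_l}\Bigg]+\frac{B^2\log(2/\delta)}s,$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\Sigma$. This is the spectral rate given by local complexities [Tolstikhin et al., 2014, Yang, 2026]. There, the constants grow with the maximum loss, which can be as large as $(B+\Lambda\max_i\|x_i\|)^2$. Here they are absolute.

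## 4 Algorithms

This section describes how to compute the estimate labels. The second stage is unchanged.

### 4.1 Primal solution

With $^+$ denoting the pseudo-inverse, the labels of Theorem 1 are

$$\bar y_j=x_j^\top(A-\lambda I)^+\,\frac1m\sum_{i\in S}\frac{y_ix_i}{1+\frac1ux_i^\top A^{-1}x_i}. \tag{19}$$

They can be computed in time $O(N^3+nN^2)$, which is the cost of the primal ridge regression itself.

For Theorem 2, the weights come from a packing semidefinite program with $m$ variables. An approximate solution, computable in polynomial time, suffices: the proof shows that feasible weights of value $V+\eta$ add at most $24B^2\eta$ to the bound.

### 4.2 Dual solution

In terms of the blocks of the Gram matrix $K$,

$$\gamma=\frac1{u\lambda}\Big[K_{SS}-K_{ST}(K_{TT}+u\lambda I)^{-1}K_{TS}\Big],\qquad\bar y=\frac umK_{TT}^+K_{TS}\operatorname{diag}(c)\,y_S. \tag{20}$$

The constraint in (12) becomes $\gamma^{1/2}\operatorname{diag}(c)\gamma^{1/2}\preceq(8m/u)I$. It has size $m\times m$, however many points are unlabeled.

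### 4.3 Several kernels

The kernel and $\lambda$ are often selected after seeing the data. One vector of labels can serve all the candidates.

**Corollary 2** *Fix $\delta\in(0,1)$ and $L$ pairs consisting of a kernel and a value of $\lambda$, with errors $\mathcal E^{(l)}$ and effective dimensions $d_l$. Let $\epsilon_l=288B^2(5d_l+\log(2L/\delta))/s$. Convex optimization yields labels $\bar y\in[-B,B]^T$ such that, with probability at least $1-\delta$, $\mathcal E^{(l)}(\bar y)\le4\epsilon_l$ for all $l$.*

*Proof.* We have $\mathcal E^{(l)}(z)=|z-y|_l^2$ for a seminorm $|\cdot|_l$ known to the learner. Let $\bar y^{(l)}$ be the labels of Theorem 2 for the $l$th pair, and let $\bar y$ minimize $\max_l|z-\bar y^{(l)}|^2_l/\epsilon_l$ over $z\in[-B,B]^T$. By the union bound, with probability at least $1-\delta$, the value at $z=y$ is at most one. The same then holds at $\bar y$, and the triangle inequality concludes the proof. $\square$

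## 5 Lower Bounds

This section shows that the constant of Theorem 1 is optimal, and that neither local averaging nor other unlabeled data can match its guarantee.

**Theorem 3** *For any rule producing estimate labels and any $a>0$, there is a full sample in $\mathbb R^N\times[-B,B]$ such that*

$$\mathbb E\,\mathcal E_0(\bar y)\ge B^2N\,\frac a{a+1}\Big[\frac1{m+aN}+\frac{1-e^{-u/N}}u\Big]. \tag{21}$$

*Consequently, as $\min(m,u)/N\to\infty$, the minimax value of $\mathbb E\,\mathcal E_0$ is $(1+o(1))B^2N(1/m+1/u)$.*

*Proof.* It suffices to bound the average over a random full sample. We use the classical Beta prior construction. Draw the points independently and uniformly from the basis vectors $e_1,\dots,e_N$. Draw independent $\theta_k\sim\mathrm{Beta}(a/2,a/2)$, and label each copy of $e_k$ independently by $1$ with probability $\theta_k$ and by $-1$ otherwise.

Let $m_k$ and $u_k$ count the copies of $e_k$ in $S$ and $T$. Let $Y_k$ and $\bar Y_k$ be the sums of the true and estimate labels of the test copies. Then $\mathcal E_0=\frac1u\sum_{k:u_k>0}(\bar Y_k-Y_k)^2/u_k$. Given the points and the split, the expected posterior variance of $Y_k$ is $\frac a{a+1}\big(u_k+\frac{u_k^2}{m_k+a}\big)$. Hence

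$$\mathbb E\,\mathcal E_0\ge\frac a{a+1}\cdot\frac1u\sum_{k=1}^N\Big(\Pr[u_k>0]+\mathbb E\frac{u_k}{m_k+a}\Big).$$

The independence of $u_k$ and $m_k$ and Jensen's inequality give (21). For the last statement, take $a=\sqrt{m/N}$ and use Corollary 1. $\square$

The predictions of any linear function can serve as estimate labels. By (4), the same value is therefore the minimax excess test error of transductive algorithms that return a linear function.

**Proposition 2** *Suppose that $\bar y_j=\sum_{i\in S}\alpha_{ji}y_i$, where the coefficients depend only on the points and the split, and $\sum_i|\alpha_{ji}|\le1$. If $2m\le e^{N/8}$, then for any $u$ there is a full sample with exactly linear labels such that $\mathbb E\,\mathcal E_0(\bar y)\ge B^2/4$.*

*Proof.* Draw the points independently and uniformly from $\{-1,1\}^N$. Label each by its $k$th coordinate, for a single uniformly random $k$. Since $y/\sqrt u$ is a unit vector in the range of $P$, we have $\mathcal E_0\ge(1-\frac1u\sum_j\bar y_jy_j)^2$.

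Averaging $\bar y_jy_j$ over $k$ gives $\sum_i\alpha_{ji}\,x_i\cdot x_j/N\le\max_{i\in S}|x_i\cdot x_j|/N$. By the sub-Gaussian maximal inequality, the expectation of this maximum is at most $\sqrt{2\log(2m)/N}\le1/2$. The claim follows from Jensen's inequality. $\square$

This covers the neighborhood averages of Cortes and Mohri [2006, Equation 17] with non-negative weights and any label-independent radius, counting an empty neighborhood as the label zero. It concerns these labels only. A tuned second stage can still fall back on the training term.

Finally, access to the actual test points is essential. Our upper bounds apply to i.i.d. data, by conditioning on the full sample. Suppose instead that the learner receives finitely many unlabeled points independent of the test set, and returns $w\in\mathbb R$. We follow the idea of Shamir [2015]. Let $D_0$ be concentrated on $(x,y)=(1,1)$, and let $D_t$ move half of that mass to $(t,0)$. Under $D_t$, the learner sees only copies of the first point with a positive probability that does not depend on $t$. Its expected excess error is thus unbounded as $t\to\infty$, unless $w=0$ almost surely on such data. In that case, its excess error under $D_0$ is $1$.

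## 6 Conclusion

We showed that the global stage of transductive regression can be given estimate labels almost as useful to it as the true ones, for arbitrary points and bounded labels. In expectation, a closed-form rule attains the asymptotically optimal constant. With high probability, a semidefinite program attains the same rate with an additive $\log(1/\delta)$ term. We do not know whether a closed-form rule can satisfy the high-probability bound, and we have not evaluated either rule experimentally.

## A Bound on the Second Difference

This section uses the notation of the proof of Theorem 1.

**Lemma 1** $\ u(a_u-2a_{u+1}+a_{u+2})\le\frac{2d}u\min(1,\sqrt{N/u})$.

*Proof.* Let $H=H^{[u+2]}$, $J=\{u+1,u+2\}$, and $\rho=\rho_{u+1,u+2}$. Let $Q=I-H_{JJ}=(I+\gamma_{JJ})^{-1}$, and let $D$ be its diagonal part. By the Woodbury formula, deleting a nonempty subset $J'\subseteq J$ from $[u+2]$ adds $H_{1J'}(Q_{J'J'})^{-1}H_{J'2}$ to $H_{12}$. Applying this to $J$ and to its two singletons gives

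$$a_u-2a_{u+1}+a_{u+2}=\mathbb E\big[y_1y_2\,H_{1J}(Q^{-1}-D^{-1})H_{J2}\big]. \tag{22}$$

The matrix $D^{-1/2}QD^{-1/2}$ has unit diagonal and off-diagonal entry $-\rho$. Its eigenvalues, which are also those of $Q^{1/2}D^{-1}Q^{1/2}$, are $1\pm\rho$. With $\omega_i=H_{iJ}Q^{-1}H_{Ji}$, the quantity inside the expectation is therefore at most $|\rho|\sqrt{\omega_1\omega_2}\le|\rho|(\omega_1+\omega_2)/2$.

Since $H^2\preceq H$, we have $H_{JT}H_{TJ}\preceq H_{JJ}-H_{JJ}^2=QH_{JJ}$. It follows that $\sum_{i\le u}\omega_i\le\operatorname{tr}H_{JJ}$. By symmetry,

$$u(a_u-2a_{u+1}+a_{u+2})\le\mathbb E\big[|\rho|\operatorname{tr}H_{JJ}\big]=2\,\mathbb E\big[|\rho|\,H_{u+2,u+2}\big]. \tag{23}$$

Condition on example $u+2$ and on the unordered set of the first $u+1$ examples. This fixes $H_{u+2,u+2}$. Moreover, $\rho^2\le\rho_{u+1,u+1}=H^{[u+1]}_{u+1,u+1}$, whose conditional mean is $\operatorname{tr}H^{[u+1]}/(u+1)\le\min(1,N/u)$. Jensen's inequality and (8) complete the proof. $\square$

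## B Exponential Inequality for a Test-Dependent Prior

Gaussian smoothing as in (15) is a PAC-Bayesian technique [Catoni, 2016, Oliveira, 2016]. Rivasplata et al. [2020] describe how an exponential moment bound permits a data-dependent prior. The lemma below supplies such a bound for $\nu$.

We work over $\mathbb C^N$ because the Gaussian normalization is then a determinant rather than its square root, and so is affine in the weight of each point. Dereziński et al. [2020] also use this property of determinants together with Poisson sampling.

**Lemma 2** *For $F$ and $\nu$ as in the proof of Theorem 2, $\ \mathbb E\int e^Fd\nu\le e^{5d}$.*

*Proof.* Let $p=u/n=s/m$ and $q=m/n=s/u$. For fixed $w$, write $\psi_i=\psi_i(f_i)$, $t_i=q|f_i|^2/2$, $\tau_i=\min(t_i,1/2)$, and

$$\Psi(T)=p\sum_{i\in S}\psi_i-q\sum_{j\in T}\psi_j=p\sum_{i=1}^n\psi_i-\sum_{j\in T}\psi_j=\sum_{i\in S}\psi_i-q\sum_{i=1}^n\psi_i. \tag{24}$$

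Let $D_J\ge0$, $J\subseteq[n]$, be the principal minors of $K/(u\lambda)$, with $D_\emptyset=1$. For all $z\in\mathbb R^n$,

$$\det\Big(I+\frac1{u\lambda}\sum_iz_ix_ix_i^\top\Big)=\sum_JD_J\prod_{i\in J}z_i. \tag{25}$$

Let $\mu$ be the law with density $(s\lambda/\pi)^Ne^{-s\lambda\|w\|^2}$ on $\mathbb C^N$, which does not depend on the split. Since $F=\Psi+\sum_Tt_j$ and $d\nu/d\mu=\det(A/\lambda)e^{-2\sum_Tt_j}$,

$$\mathbb E\int e^Fd\nu=\int\sum_JD_J\,\mathbb E\Big[1_{J\subseteq T}\,e^{\Psi(T)-\sum_Tt_j}\Big]d\mu(w). \tag{26}$$

*Step 1: a bound for fixed $w$.* By Maclaurin's inequality, a uniformly random $k$-subset $U$ of $[n]$ satisfies, for any real numbers $\xi_i$,

$$\mathbb E\,e^{\sum_U\xi_i}\le\Big(\frac1n\sum_ie^{\xi_i}\Big)^k\le\exp\Big(\frac kn\sum_i(e^{\xi_i}-1)\Big). \tag{27}$$

Apply this to the last two expressions in (24), using $e^\xi-1-\xi\le0.6\,\xi^2$ for $|\xi|\le1/2$. Since $\min(p,q)\le2pq$ and $q\psi_i^2\le\tau_i/8$,

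$$\log\mathbb E\,e^{2\Psi}\le2.4\min(p,q)\sum_i\psi_i^2\le0.6\,p\sum_i\tau_i.$$

Similarly, $1-e^{-\xi}\ge0.6\,\xi$ on $[0,1]$ gives $\log\mathbb E\,e^{-2\sum_T\tau_j}\le-1.2\,p\sum_i\tau_i$. By the Cauchy–Schwarz inequality and $2\tau_i\ge1-e^{-t_i}$,

$$\mathbb E\,e^{\Psi(T)-\sum_T\tau_j}\le e^{-0.3p\sum_i\tau_i}\le\exp\Big(-\frac p7\sum_i(1-e^{-t_i})\Big). \tag{28}$$

*Step 2: conditioning on $J\subseteq T$.* We may assume $|J|\le u$. Given a uniform $u$-subset $T'$, add the elements of $J\setminus T'$ and remove as many uniformly chosen elements of $T'\setminus J$. By symmetry, the resulting set $T''$ is uniform among the $u$-subsets containing $J$.

Each exchange alters $\Psi$ by at most $1/2$, so $\Psi(T'')\le\Psi(T')+|J|/2$. Also, $T''\setminus J$ is $T'$ with $|J|$ elements removed, so $\sum_{T''\setminus J}t_j\ge\sum_{T'}\tau_j-|J|/2$. Using $\Pr[J\subseteq T]\le p^{|J|}$ and (28), we obtain

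$$\begin{aligned}\mathbb E\Big[1_{J\subseteq T}\,e^{\Psi(T)-\sum_Tt_j}\Big]&\le(ep)^{|J|}e^{-\sum_Jt_i}\exp\Big(-\frac p7\sum_i(1-e^{-t_i})\Big)\\&=\mathbb E\Big[e^{-\sum_iZ_it_i}\prod_{i\in J}7eZ_i\Big],\end{aligned} \tag{29}$$

where $Z_1,\dots,Z_n$ are independent Poisson variables with mean $p/7$.

*Step 3: integration.* Let $W=\frac1{u\lambda}\sum_iZ_ix_ix_i^\top$. Then $\mathbb EW=\Sigma/(7\lambda)$ and $\sum_iZ_it_i=\frac{s\lambda}2w^*Ww$. Inserting (29) into (26), summing with (25), and evaluating the Gaussian integral gives

$$\mathbb E\int e^Fd\nu\le\mathbb E\,\frac{\det(I+7eW)}{\det(I+W/2)}. \tag{30}$$

*Step 4: the ratio of determinants.* An eigenvalue $\omega$ of $W$ contributes a factor of at most $\min(14e,\,1+7e\omega)$. Let $r$ be the number of eigenvalues $\sigma_l$ of $\Sigma$ exceeding $3\lambda$, and let $W'$ be the compression of $W$ to the span of the remaining eigenvectors of $\Sigma$. By Cauchy interlacing, the ratio in (30) is at most $(14e)^r\det(I+7eW')$. This determinant is affine in each $Z_i$, so its expectation is $\det(I+7e\,\mathbb EW')$. Thus, with $z_l=\sigma_l/\lambda$,

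$$\log\mathbb E\int e^Fd\nu\le\sum_{l:\,z_l>3}\log(14e)+\sum_{l:\,z_l\le3}\log(1+ez_l).$$

For $z>3$, $\log(14e)<15/4<5z/(1+z)$. For $0\le z\le3$, $(1+z)\log(1+ez)\le ez+z\log(1+3e)\le5z$. The right-hand side is therefore at most $5\sum_lz_l/(1+z_l)=5d$. $\square$
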